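# Change-point estimation from indirect observations: the exact price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump of unknown size is to be located from indirect noisy data, in the presence of a nuisance component of unknown Sobolev smoothness. Goldenshluger, Juditsky, Tsybakov and Zeevi found the adaptive rate of the quadratic risk, in which the noise level $\varepsilon$ is inflated to $\varepsilon\sqrt{\ln\varepsilon^{-1}}$. We find the exact asymptotics of the adaptive risk, constant included, for moments of every order $p\ge1$ and for error probabilities from $1/2$ down to $\exp(-1/\varepsilon)$. At a fixed confidence level the rate itself improves: the effective noise level is $\varepsilon\sqrt{2\ln\ln\varepsilon^{-1}}$. The results cover amplitudes down to the critical order, where the constant predicted by linearization is shown to be unattainable.

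*MSC:* 62G05; 62G20

*Keywords:* Change-point; Inverse problems; Sharp adaptation; Exact constants; Modulus of continuity

## 1. Introduction

This paper deals with the Gaussian sequence model
$$y_k=a\exp(2\pi ik\theta)+g_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots\tag{1}$$
The real and imaginary parts of the $\xi_k$ are independent standard normal variables, and $\varepsilon,\sigma_k>0$ are known. The amplitude $a\in\mathbf R$, the change-point $\theta$ and the complex sequence $g$ are unknown. Since the model is periodic in $\theta$, the error $|\hat\theta-\theta|$ is measured on the circle $\mathbf R/\mathbf Z$. The nuisance $g$ lies in an ellipsoid
$$G_\nu=\Big\{g:\ |g|_s^2\equiv\sum_k k^{2s}|g_k|^2\le L^2\Big\}$$
whose parameter $\nu=(s,L)\in(-1/2,\infty)\times(0,\infty)$ is also unknown. The following condition is in force throughout.

**Assumption (A).** *There are $\beta>3/2$ and $\underline\sigma,\bar\sigma>0$ such that $\underline\sigma k^\beta\le\sigma_k\le\bar\sigma k^\beta$ for all $k$.*

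As explained in [9], model (1) is the Fourier form of three problems in periodic white noise:

- locating a jump in the derivative of order $\beta-1$;
- locating a jump after convolution with a kernel whose Fourier coefficients decay like $k^{1-\beta}$;
- estimating the delay of a known signal on a smooth background.

We use two measures of accuracy, with suprema taken over all $\theta$ and $g\in G_\nu$:
$$R_p(\hat\theta;a,\nu)=\sup\big(E|\hat\theta-\theta|^p\big)^{1/p},\qquad Q_\alpha(\hat\theta;a,\nu)=\min\big\{q:\ \sup P(|\hat\theta-\theta|>q)\le\alpha\big\}.$$
For $\rho>0$ put
$$\ell=\ln\varepsilon^{-1},\quad r=r(s)=\frac{2s+3}{2s+2\beta},\quad N(\nu,\rho)=\Big(\frac L\rho\Big)^{1/(s+\beta)},\quad \psi(\nu,\rho)=\rho N(\nu,\rho)^{\beta-1/2}.$$

Minimax rates for change-points in inverse problems are due to Neumann [17], to Goldenshluger, Tsybakov and Zeevi [11] and, in model (1), to Goldenshluger, Juditsky, Tsybakov and Zeevi [8]. The work closest to ours is the sequel [9]. Its Theorem 2 and Corollary 2 provide an estimator, free of $a$ and $\nu$, that satisfies, for $p=2$,
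$$R_p(\hat\theta;a,\nu)\le c_2|a|^{-1}L^{1-r}(\varepsilon\sqrt\ell)^r\qquad\text{if }|a|\ge c_1\psi(\nu,\varepsilon\sqrt\ell).\tag{2}$$
The deviation bound in that theorem is at least of this order at every confidence level. Theorem 3 of [9] shows that the order in (2) cannot be improved for two smoothness values at once. The order of the amplitude condition is necessary even for consistency [8]. Adaptive confidence sets for a kink in regression are studied in [1].

More is known for linear functionals. The logarithmic price of adaptation goes back to [15], see also [4], and exact adaptive constants were found in [16, 19, 13, 14]. These results do not apply here. The set of signals in (1) is not convex, and for amplitudes of the critical order the model cannot be linearized in $\theta$ without changing the constant.

We improve Theorem 2 of [9] and its corollary in two ways. First, we obtain the exact adaptive asymptotics of $Q_\alpha$; for fixed $\alpha$ this replaces $\ell$ by $\ln\ell$ in the rate. Second, we obtain the exact adaptive asymptotics of $R_p$ for every $p\ge1$. Both results hold down to amplitudes of the critical order and come with matching lower bounds. Unlike Theorem 2 of [9], they are asymptotic, and we do not optimize the constant in the amplitude condition. Section 2 contains the estimators and the statements, and the Appendix contains the proofs.

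## 2. Main results

We first define the quantity that turns out to be the exact risk.

### 2.1. Modulus of continuity

Write $\phi(t)=(\exp(2\pi ikt))_k$ and $\dot\phi=(2\pi ik)_k$. Products of sequences are taken coordinatewise. Let $B$ be the unit ball of the norm $\|f\|=(\sum_k|f_k|^2\sigma_k^{-2})^{1/2}$, and let $K=G_\nu+\rho B$. Define
$$\omega(a,\nu,\rho)=\sup\{h\in[0,\tfrac12]:\ a\phi(0)-b\phi(h)\in K\text{ for some }b\in\mathbf R\},$$
$$\omega^\circ(a,\nu,\rho)=\sup\{h\ge0:\ ah\dot\phi\in K\}.$$
Thus $\omega$ is a modulus of continuity, in the sense of [7, 5], between signals of amplitude $a$ with nuisance and pure jumps of any amplitude. Its linearization is $\omega^\circ$.

**Proposition 1.** *Let $\gamma=\min\{1,(2\beta-3)/4\}$. There are an absolute constant $N_0$ and positive continuous functions $A_0\ge1$, $c$, $C$ of $s$, depending also on $\beta,\underline\sigma,\bar\sigma$, with the following property. If $N(\nu,\rho)\ge N_0$ and $A\equiv|a|/\psi(\nu,\rho)\ge A_0(s)$, then*
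$$c\le\frac{|a|\,\omega^\circ}{L^{1-r}\rho^r}\le C,\qquad 1+cA^{-2}\le\frac{\omega}{\omega^\circ}\le1+CA^{-\gamma}.\tag{3}$$
*If $\sigma_kk^{-\beta}\to\sigma_\infty$, then as $\rho\to0$*
$$|a|\,\omega^\circ\sim C_{s,\beta}L^{1-r}(\sigma_\infty\rho)^r,\qquad C_{s,\beta}=\left(\frac{(s+\beta)\sin\pi r}{2\pi^3r^r(1-r)^{1-r}}\right)^{1/2}.\tag{4}$$

### 2.2. Adaptive change-point estimator

We treat two settings in parallel.

**(Q)** A level $\alpha=\alpha_\varepsilon\in[e^{-1/\varepsilon},1/2]$ is given. With $x=\ln\alpha^{-1}$, put
$$\lambda=\sqrt{2x}+\sqrt{2(x+\ln\ell)},\qquad\Lambda=\sqrt{x+\ell}.$$

**(R)** An exponent $p\ge1$ is fixed. Put
$$\lambda=\lambda(s)=\sqrt{2p(1-r)\ell},\qquad\Lambda=\sqrt\ell.$$

Unless stated otherwise, $N,\psi,\omega,\omega^\circ$ are evaluated at $\rho=\varepsilon\lambda$, and limits refer to $\varepsilon\to0$.

The first stage confines $\theta$ to a short arc. It uses the contrast of [8] in the form
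$$S_M(t)=M^{-1}\Big|\sum_{M<k\le2M}y_k\phi_k(-t)\Big|.$$
The thresholds are $\tau_M=C_0\varepsilon M^{\beta-1/2}(\Lambda^2+\ln M)^{1/2}$, where $C_0$ is a large constant depending only on $\beta,\bar\sigma$ and, in (R), on $p$. Put $m=\lceil(\Lambda^2/(x+\ln\ell))^{1/(2\beta-1)}\rceil$ in (Q) and $m=1$ in (R).

**Algorithm 1.**

1. Let $\widehat M$ be the largest power of two with $\max_tS_M(t)\ge8\tau_M$; if there is no largest one, put $\widehat M=1$. Let $\theta'$ maximize $S_{\widehat M}$.
2. Let $\tilde\theta$ maximize $S_{m\widehat M}$ on the arc $|t-\theta'|\le2/\widehat M$, and put $w=2/(m\widehat M)$.

The second stage depends on a compact set $\mathcal N$ of parameters $\nu$ and on $\delta,\eta\in(0,1)$. For $j\ge1$, split the *band* $\eta2^j<k\le2^{j+1}/\eta$ into *cells*, namely the level sets of
$$k\mapsto\big(\lfloor\eta^{-2}\ln k\rfloor,\ \lfloor\eta^{-2}\ln\sigma_k\rfloor\big).$$
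By (A), the number of cells has a bound $n_\eta$ that does not depend on $j$. Let $\Pi_jf$ vanish off the band and equal, on each cell, the average of $f$ with weights $\sigma_k^{-2}$. Then $\Pi_j$ is an orthogonal projection for $\|\cdot\|$.

A *candidate* is a triple $H=(b,t,\nu)$ such that
$$\nu\in\mathcal N,\qquad|t|\le w\le1/(16N),\qquad|b|\ge A_0(s)\psi.$$
It stands for a jump of size $b$ at $\tilde\theta+t$ with nuisance in $G_\nu$. Write $\omega_H=\omega(b,\nu,\varepsilon\lambda)$ and $j_H=\lfloor\log_2N\rfloor$.

**Algorithm 2.**

1. For each candidate and each integer $1\le j\le2\ell$ with $2^jw\le1$, let
$$Z_j(H)=\varepsilon^{-1}\min_{g\in G_\nu}\big\|\Pi_j\big(\phi(-\tilde\theta)y-b\phi(t)-g\big)\big\|,\qquad Z^*(H)=\max_jZ_j(H).$$
2. In (Q), let $\mu=(\ln\ell)^{1/4}$. Put $T(H)=(1+\delta)\omega_H$ if
$$Z_{j_H}(H)\le\mu+\sqrt{2x}\quad\text{and}\quad Z^*(H)\le\mu+\sqrt{2(x+\ln\ell)},$$
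and put $T(H)=\infty$ otherwise. In (R), let $\mu=\ln\ell$ and put
$$T(H)=(1+\delta)\,\omega_H\exp\{(Z^*(H)-\mu)_+^2/(2p)\}.$$
3. Let $\hat t$ be the point nearest to $0$ in $\bigcap_H[t-T(H),t+T(H)]$, or $0$ if this set is empty. Return $\hat\theta_\varepsilon=\tilde\theta+\hat t$.

The endpoints of the intersection are extrema of Borel functions over Borel sets, so $\hat\theta_\varepsilon$ is universally measurable. We take $\eta=\eta(\mathcal N,\delta)$ from Lemma 4 below. Finally, we let $\mathcal N$ exhaust the parameter set and $\delta\to0$, slowly enough as $\varepsilon\to0$. The resulting estimator uses no information about $a$, $s$ or $L$.

Intersecting intervals is the form of Lepski's method used in [10, 9], and estimators assembled from pairwise comparisons appear in [2, 12]. Here the main task is to show that the intervals meet although their radii are asymptotically the smallest possible.

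Our amplitude condition is
$$|a|\ge c_*(s)\,\psi(\nu,\varepsilon\Lambda).\tag{5}$$
The continuous function $c_*$, fixed in Lemma 3, depends only on $\beta,\underline\sigma,\bar\sigma$ and, in (R), on $p$. Up to the constant, (5) is the condition required in [9].

**Theorem 1.** *In setting (Q),*
$$Q_\alpha(\hat\theta_\varepsilon;a,\nu)\le(1+o(1))\,\omega\Big(a,\nu,\ \varepsilon\sqrt{2\ln(1/\alpha)}+\varepsilon\sqrt{2\ln(\ell/\alpha)}\Big),$$
*uniformly over $\nu$ in compact sets and over all $a$ satisfying (5).*

If $x=o(\ell)$, then (5) forces $A\to\infty$, and Proposition 1 makes the bound explicit.

**Corollary 1.** *Let $\ln\alpha^{-1}=o(\ln\ell)$, for example let $\alpha$ be fixed. Under (5), $Q_\alpha(\hat\theta_\varepsilon;a,\nu)=O\big(|a|^{-1}L^{1-r}(\varepsilon\sqrt{\ln\ell})^r\big)$. If $\sigma_kk^{-\beta}\to\sigma_\infty$, then*
$$Q_\alpha(\hat\theta_\varepsilon;a,\nu)\le(1+o(1))\,C_{s,\beta}\,|a|^{-1}L^{1-r}\Big(\sigma_\infty\varepsilon\sqrt{2\ln\ln\varepsilon^{-1}}\Big)^r.$$

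The corresponding results for moments are as follows.

**Theorem 2.** *In setting (R),*
$$R_p(\hat\theta_\varepsilon;a,\nu)\le(1+o(1))\,\omega\big(a,\nu,\varepsilon\sqrt{2p(1-r)\ell}\big),$$
*uniformly over $\nu$ in compact sets and over all $a$ satisfying (5).*

**Corollary 2.** *If, in addition, $\sigma_kk^{-\beta}\to\sigma_\infty$ and $|a|/\psi(\nu,\varepsilon\sqrt\ell)\to\infty$, then*
$$R_p(\hat\theta_\varepsilon;a,\nu)\le(1+o(1))\,C_{s,\beta}\,|a|^{-1}L^{1-r}\left(\frac{p(2\beta-3)}{s+\beta}\,\sigma_\infty^2\varepsilon^2\ln\varepsilon^{-1}\right)^{r/2}.$$

### 2.3. Lower bounds

Call a family of estimators *$p$-rate adaptive* if there are arbitrarily large $s$ for which (2) holds with some $L,c_1,c_2$ and all small $\varepsilon$. The estimator of Theorem 2 has this property, and so does that of [9] for $p=2$.

**Theorem 3.** *Let $\hat\theta$ be any family of estimators, let $0<\delta<1$, and let $a=a_\varepsilon$. In parts (i), (iii) and (iv), $\nu$ is fixed and (5) holds.*

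*(i) In (R), if $\hat\theta$ is $p$-rate adaptive, then*
$$\sup_{\theta,\,g\in G_\nu}P\big(|\hat\theta-\theta|>(1-\delta)\omega\big)\to1.$$
*In particular, $\liminf R_p(\hat\theta;a,\nu)/\omega\ge1$.*

*(ii) In (Q), fix $L$ and a compact interval $S\subset(-1/2,\infty)$. The set of $s\in S$ for which (5) holds and $Q_\alpha(\hat\theta;a,\nu)\le(1-\delta)\omega$ has outer Lebesgue measure tending to zero.*

*(iii) In (Q), let $x/\ln\ell\to\infty$ and let $\varepsilon$ be small. If $Q_\alpha(\hat\theta;a,\nu)\le(1-\delta)\omega$, then there is $b$ with $|b-a|\le|a|/2$ such that $Q_\alpha(\hat\theta;b,\nu')\ge\frac\delta2\,\omega(a,\nu,\varepsilon\lambda)$ for every $\nu'$.*

*(iv) In (Q), if $\alpha\to0$, then $\liminf Q_\alpha(\hat\theta;a,\nu)/\omega^\circ(a,\nu,\varepsilon\sqrt{2x})\ge1$, even if $\hat\theta$ uses $a$ and $\nu$.*

Part (i) shows that Theorem 2 is exact at every $\nu$ and every amplitude satisfying (5). Combined with (3), it shows that the linearized constant of Corollary 2 is unattainable when $|a|$ has the critical order. It also shows that no estimator satisfying (2) can reach the rate of Corollary 1, so the gain over [9] requires a different procedure. Cai and Low [6] found this kind of conflict between the two criteria for linear functionals.

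By (ii), Theorem 1 can be beaten only on a vanishing set of smoothness values. By (iii), when $\alpha$ is small, beating it at a single value destroys adaptation to all smoother classes. Finally, suppose that $x/\ln\ell\to\infty$, $A\to\infty$ and $\sigma_kk^{-\beta}$ converges. Then (iv) and (4) show that ignorance of $a,s,L$ costs at most the factor $2^r<2$.

## Appendix

Constants $c,C,C_1,\dots$ are positive. They may depend on $\beta,\underline\sigma,\bar\sigma,p$ and, continuously, on $s$. Dependence on $\eta$ is shown by a subscript.

### A.1. Proof of Proposition 1

Here $\rho$ is arbitrary subject to $N\ge N_0$, and $G=G_\nu$. Note that $\psi=LN^{-s-1/2}$ and $\psi/N=L^{1-r}\rho^r$.

The set $G$ is $\|\cdot\|$-compact, so $K$ is the closed unit ball of a norm, which we denote by $[\cdot]$. This norm is *monotone*: if $|f_k|\le|f'_k|$ for all $k$, then $[f]\le[f']$. Put
$$d=[\dot\phi],\qquad q(f)=\min_{b\in\mathbf R}[f-b\phi(0)],\qquad V(h)=q(\phi(h)).$$
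Monotonicity gives $q(\dot\phi)=d$ and $[\phi(t)-\phi(t')]\le d|t-t'|$. It also gives
$$\min_b\,[a\phi(t)-b\phi(t')]=|a|V(|t-t'|).$$
Hence $\omega=\sup\{h\in[0,\frac12]:|a|V(h)\le1\}$, while $\omega^\circ=1/(|a|d)$.

Let $F_k=\psi(1+k/N)$. Summing powers of $k$ yields, for $0<\eta\le1$,
$$|F1_{k\le\eta N}|_s\le CL\eta^{s+1/2},\quad\|F1_{k>\eta N}\|\le C\rho\eta^{1/2-\beta},\quad\|F1_{k>N/\eta}\|\le C\rho\eta^{\beta-3/2}.\tag{6}$$
In particular $[F]\le C$. Since $\gamma<\beta-3/2$, splitting at $k=N$ likewise gives $[(k^{1+\gamma})_k]\le CN^{1+\gamma}/\psi$.

**Lemma 1.** *We have $d\asymp N/\psi$. Moreover, let $f=a\phi(t)-b\phi(t')$, $h=|t-t'|$ and $\Delta=|a-b|+(|a|\vee|b|)Nh$.*

*(a) If $h\le1/(8N)$, then $|f_k|\le2\pi\Delta F_k/\psi$ and $[f]\asymp\Delta/\psi$.*

*(b) If $1/(8N)\le h\le1/2$, then $[f]\ge c|a|/\psi$.*

*(c) There is $c_0=c_0(s)\in(0,1)$ such that, if $h\le1/(8N)$, $0\le\kappa\le1$ and $f\in(1+\kappa)G+\rho B$, then $[f]\le1+(1-c_0)\kappa$.*

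**Proof.** Let $n$ be the number of integers in $I=(N,2N]$. By the definition of $K$, every sequence $f$ satisfies
$$\Big(n^{-1}\sum_{k\in I}|f_k|^2\Big)^{1/2}\le C\psi[f].\tag{7}$$
Together with $[F]\le C$, this gives $d\asymp N/\psi$.

(a) The coordinate bound is immediate, and it implies $[f]\le C\Delta/\psi$. For $k\in I$,
$$|f_k|\ge(|a|\vee|b|)\sin2\pi kh\ge4(|a|\vee|b|)kh,\qquad|a-b|\le|f_k|+2\pi|b|kh.$$
So $|f_k|\ge c\Delta$ on $I$, and (7) applies.

(b) Let $D_n(h)=|\sin\pi nh|/(n|\sin\pi h|)$. Minimization over complex $b$ shows that $n^{-1}\sum_I|f_k|^2\ge a^2(1-D_n^2(h))$. The function $D_n$ decreases on $[0,1/n]$ and is at most $1/(2nh)$ on $(0,1/2]$. Also $D_n(1/(8N))\to(8/\pi)\sin(\pi/8)<1$ as $N\to\infty$. Thus $D_n(h)\le1-c$, and (7) applies again.

(c) Since $[f]\le2$, part (a) gives $|f_k|\le CF_k$. By (6) with a small fixed $\eta$, we have $f\in\frac12G+C_1\rho B$ for some $C_1\ge1$. Average this inclusion, with weight $\kappa/(2C_1)$, and the assumed one. The result is
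$$f\in\Big(1+\kappa-\frac{\kappa}{4C_1}\Big)G+\Big(1+\frac\kappa2\Big)\rho B,$$
so $c_0=1/(4C_1)$ works. □

The first half of (3) follows. The next lemma contains the second half and two facts needed later.

**Lemma 2.** *If $A_0(s)$ is large enough and $A\ge A_0(s)$, then (3) holds, and so do the following statements.*

*(a) For $0<\delta<1$ there is $b$ with $|b-a|\le|a|/2$ and $[a\phi(0)-b\phi((1-\delta)\omega)]\le1-\delta/2$.*

*(b) Let $u,\kappa\in[0,1]$, $b\ne0$ and $|t-t'|\le1/(8N)$. If $a\phi(t)-b\phi(t')\in(1+u)\{(1+\kappa)G+\rho B\}$, then*
$$|t-t'|\le(1+4u)\omega+\frac{\kappa}{|b|d}.$$

**Proof.** By Lemma 1, $|a|V(h)\ge cA\min(Nh,1)$. Hence $|a|V>4$ on $[h_*,1/2]$, where $h_*=C/(AN)\le1/(8N)$.

Any divided difference $v$ of $\phi$ on $[0,h_*]$ satisfies $|v_k-\dot\phi_k|\le Ck^{1+\gamma}h_*^\gamma$. Therefore $[v-\dot\phi]\le CA^{-\gamma}d$. For $0\le h_1<h_2\le h_*$, let $v_1,v_2$ be the divided differences on $[0,h_1]$ and $[h_1,h_2]$, with $v_1=\dot\phi$ if $h_1=0$. Then $V(h_1)=h_1q(v_1)$ and
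$$\phi(h_2)-\phi(0)=h_2v_1+(h_2-h_1)(v_2-v_1).$$
Since $q$ is a seminorm bounded by $[\cdot]$, we obtain
$$V(h_2)-V(h_1)\ge(1-CA^{-\gamma})\,d\,(h_2-h_1).\tag{8}$$
Thus $\omega$ is the unique root of $|a|V=1$ in $[0,h_*]$. From (8) and $V(h)\le dh$ we get $\omega^\circ\le\omega\le(1+CA^{-\gamma})\omega^\circ$.

For the strict lower bound, use (6) to fix $\eta_0$ with $[\dot\phi1_{k\le\eta_0N}]\le d/2$. For $k>\eta_0N$,
$$|\phi_k(\omega)-1|=2|\sin\pi k\omega|\le(1-\vartheta)2\pi k\omega,\qquad\vartheta=c(N\omega)^2\ge c'A^{-2}.$$
By monotonicity,
$$V(\omega)\le\omega\big[(1-\vartheta)\dot\phi+\vartheta\dot\phi1_{k\le\eta_0N}\big]\le(1-\vartheta/2)\,\omega d.$$
This completes the proof of (3).

(a) By (8), $|a|V((1-\delta)\omega)\le1-\delta/2$. By Lemma 1(a), the minimizing $b$ satisfies $|a-b|\le C\psi\le|a|/2$.

(b) Lemma 1(c) gives
$$[a\phi(t)-b\phi(t')]\le1+2u+(1-c_0)\kappa\le4.$$
It follows that $|t-t'|\le h_*$ and $|b|\le(1+C/A)|a|$. By (8),
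$$|t-t'|\le\omega+(1+CA^{-\gamma})\frac{2u+(1-c_0)\kappa}{|a|d}.$$
It suffices to take $A_0$ so large that $(1+CA^{-\gamma})(1+C/A)\le\min\{2,(1-c_0)^{-1}\}$. □

It remains to prove (4). For $n>0$ write $\dot\phi=g+z$, where
$$g_k=\frac{\dot\phi_k}{1+\sigma_k^2k^{2s}\sigma_\infty^{-2}n^{-2s-2\beta}}.$$
Then $z_k\sigma_k^{-2}$ is a fixed positive multiple of $k^{2s}g_k$. So the form $f\mapsto\Re\sum f_k\bar z_k\sigma_k^{-2}$ is maximized at $g$ on $\{|f|_s\le|g|_s\}$, and at $z$ on $\{\|f\|\le\|z\|\}$. Consequently $d$ lies between $|g|_s/L$ and $\|z\|/\rho$.

Dominated convergence and Euler's beta integral give, as $n\to\infty$,
$$|g|_s^2\sim(1-r)Jn^{2s+3},\qquad\sigma_\infty^2\|z\|^2\sim rJn^{3-2\beta},\qquad J=\frac{2\pi^3}{(s+\beta)\sin\pi r}.$$
Choose $n$ so that $|g|_s/L\sim\|z\|/\rho$. Then $d\sim(|g|_s/L)^{1-r}(\|z\|/\rho)^r$. The powers of $n$ cancel, which gives (4). □

### A.2. Proof of Theorems 1 and 2

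Fix $\mathcal N$ and $\delta$. All assertions below hold for small $\varepsilon$, uniformly over $\mathcal N$. We have $\lambda\to\infty$ and $\varepsilon\lambda\le3\sqrt\varepsilon$, so $N\to\infty$ and $N\le1/\varepsilon$. In particular, each $j_H$ is among the scales used in Algorithm 2.

We use Gaussian concentration [3, Theorem 5.6]: a 1-Lipschitz function $X$ of a standard Gaussian vector satisfies $P(X>EX+z)\le e^{-z^2/2}$ for $z\ge0$.

*Step 1.* We begin with Algorithm 1.

**Lemma 3.** *One can choose $c_*(s)$, independently of $\mathcal N$ and $\delta$, so that (5) implies the following. First, $|a|\ge A_0(s)\psi$. Second, for all $\theta$ and $g\in G_\nu$ there is an event $\mathcal A$ on which*
$$|\tilde\theta-\theta|\le w\le1/(16N).$$
*Uniformly in $a,\theta,g$, we have $P(\mathcal A^c)=o(\alpha)$ in (Q) and $P(\mathcal A^c)=o(\omega^p)$ in (R).*

**Proof.** The first claim holds for large $c_*$ because $\lambda\le C\Lambda$.

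Let $N_*=N(\nu,\varepsilon\Lambda)$, so that $N=N_*(\Lambda/\lambda)^{1/(s+\beta)}$. Then $N\le C_1mN_*$ for some $C_1\ge1$. In (R) this is clear. In (Q) it follows from $\lambda^2\ge x+\ln\ell$ and $s+\beta>\beta-1/2$.

Let $M_a$ be the largest power of two with $|a|\ge10\tau_M$. For $M\le64C_1N_*$ we have $\tau_M\le C\psi(\nu,\varepsilon\Lambda)$. So a large $c_*$ ensures $M_a\ge32C_1N_*$. For integers $M,M'\ge N_*$, the Cauchy–Schwarz inequality gives
$$\frac1{M'}\sum_{M'<k\le2M'}|g_k|\le\sqrt2LN_*^{-s-1/2}=\sqrt2\,\varepsilon\Lambda N_*^{\beta-1/2}\le\tau_M.\tag{9}$$

Put $W_M(t)=M^{-1}\sum_{M<k\le2M}\sigma_k\xi_k\phi_k(-t)$. On an arc of length $1/M$, $\sup|W_M|$ is at most its value at an endpoint plus $\int|W_M'|$. Its mean is therefore at most $CM^{\beta-1/2}$. By Cauchy–Schwarz, the same bound holds for its Lipschitz constant in $\xi$. Hence, for an arc of length at most $n/M$ and $v\ge1$,
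$$P\big(\sup|W_M|>CM^{\beta-1/2}\sqrt{v+\ln n}\big)\le e^{-v}.\tag{10}$$

Let $\mathcal A$ be the event that both of the following hold:

- $\varepsilon|W_M|\le\tau_M$ on the whole circle, for all powers of two $M\ge M_a$;
- $\varepsilon|W_{mM}(t)|\le\tau_M$ for $|t-\theta|\le4/M$ and $M\in\{M_a,2M_a\}$.

Put $p_1=1$ in (Q) and $p_1=1+p\beta$ in (R). Apply (10) with $n=M$ and $v=p_1(\Lambda^2+\ln M)$. For large $C_0$, the first condition then fails with probability at most $2(e^{-\Lambda^2}/M_a)^{p_1}$.

In (R), the second condition follows from the first. Since $|a|<10\tau_{2M_a}\le C\varepsilon(M_a/\varepsilon)^\beta$, relation (3) gives $\omega\ge c\varepsilon/|a|\ge c(\varepsilon/M_a)^\beta$. Thus $P(\mathcal A^c)\le C\varepsilon\omega^p$.

In (Q), apply (10) at scale $mM$ with $n=8m$ and $v=x+\ln\ell$. Here $\ln(8m)\le v$ and $m^{\beta-1/2}\sqrt v\le C\Lambda$. Thus $P(\mathcal A^c)\le2\alpha\varepsilon+2\alpha/\ell$.

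On $\mathcal A$, (9) gives $\big|S_M(t)-|a|D_M(t-\theta)\big|\le2\tau_M$ for powers of two $M\ge M_a$. So the threshold $8\tau_M$ is reached at $M_a$. It is not reached at $M\ge4M_a$, because there $|a|<10\tau_{2M_a}\le5\tau_M$. Hence $\widehat M\in\{M_a,2M_a\}$ and $|a|\ge6\tau_{\widehat M}$.

The error in $S_{\widehat M}$ is therefore at most $|a|/3$. This forces $D_{\widehat M}(\theta'-\theta)\ge1/3$, so $|\theta'-\theta|\le3/(2\widehat M)$. The second search arc thus contains $\theta$ and lies within $4/\widehat M$ of it. The same argument for $S_{m\widehat M}$ gives $|\tilde\theta-\theta|\le w$. Finally, $w\le2/(mM_a)\le1/(16N)$. □

*Step 2.* The next statement is deterministic. Primes mark quantities attached to $H'$.

**Lemma 4.** *There is $\eta=\eta(\mathcal N,\delta)$ such that the following holds for small $\varepsilon$. Let $H=(b,t,\nu)$ and $H'=(b',t',\nu')$ be candidates with $N'\le N$, and put $z=Z_{j_H}(H)+Z_{j_H}(H')$. Then*
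$$(|b|\vee|b'|)\,|t-t'|\le C_\eta(1+z/\lambda)\,\psi/N.\tag{11}$$
*If moreover $z\le(1+\eta)\lambda$, then*
$$|t-t'|\le(1+\delta)(\omega_H+\omega_{H'}).\tag{12}$$

**Proof.** Let $f=b\phi(t)-b'\phi(t')$ and $\Pi=\Pi_{j_H}$. Subtracting the two residuals removes the data:
$$\Pi f\in\Pi G+\Pi G'+z\varepsilon B.$$

On a cell, $\Pi$ contracts $\|\cdot\|$, and $k^{2s}\sigma_k^2$ varies by a factor of at most $1+C\eta$. Hence $\Pi G\subset(1+C\eta)G$. Likewise $\Pi G'\subset(1+C\eta)\kappa G$, where $\kappa$ is the maximum over the band of
$$\frac{L'k^{-s'}}{Lk^{-s}}=\frac{\lambda'}{\lambda}\Big(\frac{N'}{N}\Big)^{s'+\beta}\Big(\frac kN\Big)^{s-s'}.\tag{13}$$
In particular $\kappa\le C_\eta$, and
$$\Pi f\in(1+C\eta)(1+\kappa)G+z\varepsilon B.\tag{14}$$

Next we show that $\Pi$ nearly preserves $f$. Write $f_k=(b-b')\phi_k(t)+b'(\phi_k(t)-\phi_k(t'))$ and regard $k$ as a real variable. Since $|t|,|t'|\le1/(16N)$, we have $|\partial f_k/\partial k|\le C\Delta N^{-1}(1+k/N)$, with $\Delta$ as in Lemma 1. Cells have diameter at most $C\eta N$. So $|f_k-(\Pi f)_k|\le C\eta\Delta F_k/\psi$ on the band. Off the band we use (6). By Lemma 1(a),
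$$[f-\Pi f]\le C\eta^c[f].\tag{15}$$
For small $\eta$ this gives $[f]\le2[\Pi f]$. Now (14) and Lemma 1(a) yield (11).

Suppose that, for a fixed small $\eta$, assertion (12) fails along a sequence $\varepsilon\to0$. Pass to a subsequence on which $(N'/N)^{s'+\beta}\to\kappa_0\in[0,1]$. We claim that (13) tends to $\kappa_0$, uniformly for $k/N$ in compact subsets of $(0,\infty)$.

This is clear if $\kappa_0=0$. If $\kappa_0>0$, then $\ln(N/N')=O(1)$. The definition of $N$ also gives $(s+\beta)\ln N-(s'+\beta)\ln N'=O(1)$. Hence $s-s'\to0$ and $\lambda'/\lambda\to1$, which proves the claim.

By (14) and (15), eventually $[f]\le8$ and
$$f\in(1+C\eta^c)\{(1+\kappa_0)G+\rho B\}.$$
With $\eta$ chosen so that $4C\eta^c\le\delta$, Lemma 2(b) gives
$$|t-t'|\le(1+\delta)\omega_H+\frac{\kappa_0}{|b'|d}.$$
If $\kappa_0=0$, this is already a contradiction. Otherwise, since $\omega_{H'}\ge1/(|b'|d')$, it suffices to prove that $\limsup\kappa_0d'/d\le1$.

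Fix $\eta_1\in(0,1)$ and let $I=(\eta_1N',N'/\eta_1]$. By the claim, and because $\kappa_0\rho\le(1+o(1))\rho'$, we have $\kappa_01_IK\subset(1+o(1))K'$. Hence $\kappa_0[\dot\phi1_I]'\le(1+o(1))d$. On the other hand, (6) gives $[\dot\phi1_I]'\ge(1-C\eta_1^c)d'$. Letting $\eta_1\to0$ finishes the proof. □

*Step 3.* We show that, whatever the data, any two candidates satisfy
$$|t-t'|\le T(H)+T(H').\tag{16}$$
Assume $N'\le N$. If $z\le(1+\eta)\lambda$, then (16) follows from (12). In (Q) there is nothing more to prove, since finiteness of both radii implies $z\le\lambda+2\mu\le(1+\eta)\lambda$.

In (R), suppose that $z=(1+\eta)\lambda v$ with $v>1$. Then $Z^*(H)\ge\eta\lambda v/2$ or $Z^*(H')\ge(1+\eta/2)\lambda v$. Also $\mu\le\eta\lambda/4$. In the first case, (3) gives
$$|b|\,T(H)\ge c\,\frac\psi N\exp\Big\{\frac{\eta^2\lambda^2v^2}{32p}\Big\}.$$
In the second case we use $|b'|\omega_{H'}\ge c\varepsilon$ and $\psi/N\le C\lambda\varepsilon^r=C\lambda\varepsilon\exp\{\lambda^2/(2p)\}$. These give
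$$|b'|\,T(H')\ge c\,\varepsilon\exp\Big\{\frac{(1+\eta/4)^2\lambda^2v^2}{2p}\Big\}\ge\frac{c\,\psi}{\lambda N}\exp\Big\{\frac{\eta\lambda^2v^2}{4p}\Big\}.$$
For large $\lambda$, both lower bounds exceed the right side of (11), uniformly in $v>1$. This proves (16).

Hence $\sup_H(t-T(H))\le\inf_H(t+T(H))$, and the intersection in Algorithm 2 is nonempty.

*Step 4.* On $\mathcal A$, the triple $H_0=(a,\theta-\tilde\theta,\nu)$ is a candidate. By Step 3, $|\hat\theta_\varepsilon-\theta|\le T(H_0)$. Since $\phi(-\tilde\theta)g\in G_\nu$, at every scale used we have
$$Z_j(H_0)\le\chi_j\equiv\sup_{|t-\theta|\le2^{-j}}\|\Pi_j(\phi(-t)\sigma\xi)\|.$$
The variable $\chi_j$ is 1-Lipschitz in $\xi$. If $|u_k|\le U$ on the band, then $E\|\Pi_j(u\sigma\xi)\|^2\le2n_\eta U^2$. Apply this to the process at $t=\theta$ and to its derivative in $t$. It follows that
$$E\chi_j\le\mu_\eta\equiv\sqrt{2n_\eta}\,(1+8\pi/\eta).$$
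With $v=\mu-\mu_\eta\to\infty$, we therefore have $P(\chi_j>\mu+u)\le e^{-(u+v)^2/2}$ for $u\ge0$. At most $2\ell$ scales occur.

In (Q), a union bound gives
$$P\big(|\hat\theta_\varepsilon-\theta|>(1+\delta)\omega\big)\le P(\mathcal A^c)+e^{-v^2/2}\big(\alpha+2\ell\cdot\alpha/\ell\big)\le\alpha.$$

In (R), put $X=(\max_{j\le2\ell}\chi_j-\mu)_+$. Then
$$Ee^{X^2/2}\le1+2\ell\int_0^\infty ue^{u^2/2-(u+v)^2/2}\,du=1+2\ell v^{-2}e^{-v^2/2}\to1.$$
Consequently,
$$E|\hat\theta_\varepsilon-\theta|^p\le(1+\delta)^p\omega^pEe^{X^2/2}+P(\mathcal A^c)\le(1+\delta+o(1))^p\omega^p.$$

*Step 5.* For $n\ge2$, take $\mathcal N_n=[-\frac12+\frac1n,n]\times[\frac1n,n]$ and $\delta=1/n$. By Step 4, there are $\varepsilon_n\downarrow0$ such that, for $\varepsilon\le\varepsilon_n$, the $n$th estimator has risk at most $(1+2/n)\omega$ whenever $\nu\in\mathcal N_n$ and (5) holds. Use this estimator for $\varepsilon_{n+1}<\varepsilon\le\varepsilon_n$. Since $c_*$ does not depend on $n$, both theorems follow. The corollaries then follow from Proposition 1. □

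### A.3. Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Uniformly for $\alpha\le1/2$, we have $z_\alpha=\sqrt{2\ln\alpha^{-1}}+O(1)$. If two signals are within $\varepsilon v$ in the norm $\|\cdot\|$, the Neyman–Pearson lemma shows that their laws satisfy
$$P_0(\mathcal E)\ge\Phi\big(\Phi^{-1}(P_1(\mathcal E))-v\big)\quad\text{for every event }\mathcal E.\tag{17}$$

*Parts (i) and (iii).* Put $h=(1-\delta/2)\omega$. Lemma 2(a) provides $b$ with $|b-a|\le|a|/2$ and $g\in G_\nu$ such that
$$\|a\phi(0)+g-b\phi(h)\|\le(1-\delta/4)\varepsilon\lambda.$$
Let $P_1$ correspond to $a\phi(0)+g$. Let $P_0$ correspond to the pure jump $b\phi(h)$, whose nuisance lies in every $G_{\nu'}$. On the event $\mathcal E=\{|\hat\theta|\le(1-\delta)\omega\}$ we have $|\hat\theta-h|\ge\delta\omega/2$.

For (i), suppose that $P_1(\mathcal E)$ stays away from zero along a subsequence. By (17), eventually $P_0(\mathcal E)\ge\exp\{-(1-\delta/4)\lambda^2/2\}$. Recall that $\lambda^2=2p(1-r)\ell$. By (3), there is $c>0$, independent of $\varepsilon$, such that for every $\nu'$
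$$R_p(\hat\theta;b,\nu')\ge\tfrac\delta2\,\omega\,\varepsilon^{(1-\delta/4)(1-r)}\ge c\,|b|^{-1}\varepsilon^{1-\delta(1-r)/4}.$$
For any $s'>s$, the amplitude $b$ eventually satisfies the condition in (2) at $\nu'$. Since $r(s')\to1$ as $s'\to\infty$, the last display contradicts rate adaptivity. So $P_1(\mathcal E)\to0$.

For (iii), we have $P_1(\mathcal E)\ge1-\alpha$ and $\lambda\sim2z_\alpha$. Then (17) gives $P_0(\mathcal E)>\Phi(-z_\alpha)=\alpha$, as required.

*Part (ii).* Suppose that the outer measure stays away from zero along a subsequence, and fix a large constant $R$. A maximal $R/\ell$-separated subset of the set in question consists of points $s_0<\dots<s_{n+1}$ with $n\asymp\ell$. Let $\omega_i$ and $Q_i$ be the values of $\omega^\circ$ and $Q_\alpha$ at $s_i$.

Here $\rho=\varepsilon\lambda\le3\sqrt\varepsilon$ does not depend on $s$. We have
$$|a|\,\omega^\circ\asymp L(\rho/L)^{r(s)},\qquad\psi=L(\rho/L)^{(2s+1)/(2s+2\beta)},$$
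and both exponents have positive derivatives on $S$. Thus $\omega_{i+1}\le Ce^{-cR}\omega_i$. Since $A\ge1$ at $s_0$, we also have $A\ge e^{cR}$ at $s_i$ for $i\ge1$. For large $R$, relation (3) therefore gives
$$\omega_{i+1}\le\delta\omega_i/8\quad(i\le n),\qquad Q_i\le(1-\delta/2)\omega_i\quad(i\ge1).$$

For $1\le i\le n$, put $h_i=(1-\delta/4)\omega_i$ and $\mathcal E_i=\{|\hat\theta-h_i|\le(1-\delta/2)\omega_i\}$. The corresponding arcs lie in $[\delta\omega_i/4,2\omega_i)$, and $\omega_1\to0$. So the events $\mathcal E_i$ are disjoint, and each implies $|\hat\theta|>Q_{n+1}$. If $P_0$ corresponds to $a\phi(0)$, it follows that $\sum_iP_0(\mathcal E_i)\le\alpha$.

In the norm attached to $s_i$ we have $[a\phi(h_i)-a\phi(0)]\le1-\delta/4$. Hence some signal $a\phi(h_i)+g^{(i)}$ with $g^{(i)}\in G_{(s_i,L)}$ is within $(1-\delta/4)\varepsilon\lambda$ of $a\phi(0)$. Under its law, $\mathcal E_i$ has probability at least $1-\alpha$. By (17),
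$$n\,\Phi\big(z_\alpha-(1-\delta/4)\lambda\big)\le\alpha.$$
This means that $(1-\delta/4)\lambda\ge z_\alpha+z_{\alpha/n}=\lambda+O(1)$, which is impossible as $\lambda\to\infty$.

*Part (iv).* Take $\rho=\varepsilon\sqrt{2x}$ and $h=(1-\delta)\omega^\circ(a,\nu,\rho)$, so that $h\to0$. Then $a\phi(h)-a\phi(-h)\in2(1-\delta)K$. So for some $g\in G_\nu$, the signals $a\phi(h)-g$ and $a\phi(-h)+g$ are within $2(1-\delta)\rho$ of each other. For small $\varepsilon$ this distance is less than $2\varepsilon z_\alpha$.

If $Q_\alpha<h$, the event $\{|\hat\theta-h|\le Q_\alpha\}$ has probability at least $1-\alpha$ under the first signal and at most $\alpha$ under the second. This contradicts (17). Since $\delta$ is arbitrary, (iv) follows. □
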